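# Near-Globally Optimal Graph Learning with the Network Games Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph learning with a network games prior (GLGP) is a nonconvex bilevel program that fits a graph on $N$ nodes to $M$ signals while rewarding equilibrium welfare. Zhang, Liu, Wai and So proposed a two-timescale gradient (TTGD) algorithm for it, with an $\mathcal O(1/K)$ stationarity guarantee. Yet even a strict local minimizer can miss the optimum by $\Omega(N)$. We give a global guarantee under the same assumption. When started from an explicit hub graph, TTGD keeps its stationarity rate, and every iterate is within $\mathcal O(N^{(M+2)/(M+4)})$ of the global minimum, in units of the largest fitting cost of one node. The bound is uniform over the game and the weight of the prior. For a small Frobenius penalty it improves to $\mathcal O(N^{M/(M+2)})$. For every fixed $M\ge2$, no polynomial-time algorithm achieves a smaller exponent than $M/(M+2)$ unless P = NP. For analytic interaction functions, the stationarity rate also improves to $o(1/K^2)$.

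## I. Introduction

When few signals are observed on a network, its topology can only be estimated with the help of a prior. Zhang, Liu, Wai and So [1] suggested favoring graphs on which a network game has high welfare at equilibrium. Adding this prior to a smoothness criterion [3] gives the GLGP problem. The main theorem of [1] states that $K$ iterations of TTGD bring the squared stationarity residual down to $\mathcal O(1/K)$.

This leaves open how good the learned graph is. The welfare prior creates a coordination problem. A node benefits from an expensive link only when many others follow it, and they follow it only once that link exists. Gradient steps may never make both changes. Table I reports a one-dimensional instance on which the two convex formulations in [1] return the same poor graph, from which TTGD does not move.

| Method | Stationarity for GLGP | Gap to the global minimum |
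|---|---|---|
| Smoothness criterion alone [3] | exact | at least $(N-18)/32$ |
| Linear surrogate of [1] | exact | at least $(N-18)/32$ |
| TTGD started from either | exact | at least $(N-18)/32$ |
| TTGD started from our hub graph | $o(1/K^2)$ | at most $7N^{3/5}$ |

*Table I. Guarantees on the instance of Example 1 in Sec. IV.*

This paper shows that the coordination can be arranged in advance. A small set of hubs is given the largest possible equilibrium actions, regardless of cost, and every other node links only to hubs. Our contributions are as follows.

- We derive a computable lower bound on the GLGP objective, and construct a hub graph that nearly attains it in $\mathcal O(N^2(M+\log N))$ operations.
- We strengthen the main theorem of [1]. From this graph, TTGD satisfies one inequality that gives both the $\mathcal O(1/K)$ rate and a bound on the global optimality gap. The normalized gap per node vanishes whenever $M=o(\log N)$.
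- We prove that the exponent of the gap is optimal for a small Frobenius penalty, and that the condition $M=o(\log N)$ cannot be relaxed to $M=\mathcal O(\log N)$, unless P = NP.

**Related Works.** The closest works are [1] and its extended version [2]. The latter treats more general priors, and its convergence guarantee again concerns stationarity. General analyses of single-loop bilevel methods give stationarity rates, or global rates under convexity assumptions that GLGP lacks [4]–[6]. We know of no earlier efficient method for GLGP whose optimality gap is sublinear in $N$. Hierarchical graphs arise as optima in other network design problems [7], [8], and a different intervention problem in network games is NP-hard [9].

Several of our tools are classical. The clustering step combines Minty's parametrization [10] with the square-root saving in Dudley's approximation of convex bodies [11]. The sparsification step is a version of the usual bound for sparse points of a simplex [12]. Our descent inequality follows the tracking arguments of [1], [4], and the $o(1/K^2)$ rate comes from the standard Łojasiewicz argument [13], [14]. The hardness proof passes through facility location with squared distances, as studied in [15]. Its logarithmic-dimensional part follows the embedding approach of [16], [17].

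## II. Preliminary: GLGP and the TTGD Algorithm

Let $V=\{1,\dots,N\}$ with $N\ge2$, and let $X\in\mathbb R^{N\times M}$ hold the signals. Write $p_i$ for the $i$th row of $X$ divided by $\sqrt{2M}$, and put $D_{ij}=\|p_i-p_j\|^2$. For $\beta,c>0$, the fitting cost and the feasible set are
$$
J(W)=\langle D,W\rangle+\beta\|W\|_F^2,\qquad
\mathcal S=\{W\ge0:\ \operatorname{diag}(W)=0,\ W\mathbf 1=c\mathbf 1\}.
$$
We say that $i$ *follows* $j$ when $W_{ij}=c$. The game has marginal benefits $b\ge0$ and an interaction function $f$, applied entrywise. We exclude $b=0$, for which the prior vanishes. The standing assumption is that of [1].

**H1.** *We have $c<1$. The map $f:\mathbb R_+\to\mathbb R_+$ is concave and twice differentiable, with $f(0)=0$, $0\le f'\le1$ and $|f''|\le1$.*

Put $Y=\|b\|_\infty/(1-c)$. The best response map $\mathsf T(y;W)=b+Wf(y)$ sends $[0,Y]^N$ into itself, preserves the entrywise order, and is a $c$-contraction in $\|\cdot\|_\infty$. Its fixed point $y(W)$ is the Nash equilibrium. The problem is
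$$
\ell^\star=\min_{W\in\mathcal S}\ell(W),\qquad \ell(W)=J(W)-\lambda\mathbf 1^\top y(W),\tag{GLGP}
$$
where $\lambda>0$. Implicit differentiation gives $\nabla\ell(W)=\widehat\nabla(W,y(W))$, with
$$
\widehat\nabla(W,y)=D+2\beta W-\lambda\,u(W,y)f(y)^\top,\qquad
u(W,y)=\big(I-\operatorname{Diag}(f'(y))W^\top\big)^{-1}\mathbf 1 .
$$
The TTGD iteration of [1] is
$$
\begin{aligned}
y^{k+1}&=y^k+\alpha\big(\mathsf T(y^k;W^k)-y^k\big),\\
W^{k+1}&=\mathsf{Proj}_{\mathcal S}\big(W^k-\gamma\widehat\nabla(W^k,y^{k+1})\big).
\end{aligned}\tag{1}
$$
Define the residual $G(W)=\gamma^{-1}\big(W-\mathsf{Proj}_{\mathcal S}(W-\gamma\nabla\ell(W))\big)$. Theorem 1 of [1] states that $\min_{1\le k\le K}\|G(W^k)\|_F^2=\mathcal O(1/K)$ for suitable step sizes.

## III. From Stationarity to Global Optimality

We first fix the scale on which the gap is measured. We then construct the hub graph, state the guarantee for TTGD, and give the hardness results.

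**Scale and Dimension.** Let
$$
R=\max_{i,j}\|p_i-p_j\|,\qquad \Lambda=cR^2+\beta c^2,\qquad \theta=\beta c^2/\Lambda\in(0,1].
$$
Thus $\Lambda$ is the largest fitting cost of one row, and $\theta$ is the share of the Frobenius penalty in it. Every $p_i$ is at distance at least $R/2$ from some other point, so $\Lambda N/4\le\max_{\mathcal S}J\le\Lambda N$.

Fix an integer $d\ge1$ and a number $\tau\ge0$ such that all the $p_i$ lie within distance $\tau R$ of a $d$-dimensional affine subspace. This is no restriction, since $(d,\tau)=(M,0)$ is always allowed. A smaller $d$ is useful when the signals are nearly of low rank. Set
$$
\varepsilon=\max\big\{N^{-2/(d+2)},\ (\theta/N)^{2/(d+4)}\big\},\qquad
\mathcal E=\Lambda N\,(13\varepsilon+8\tau^2).\tag{2}
$$

### A. Hub Graphs Are Nearly Optimal

Number the nodes so that $b_1\ge\dots\ge b_N$. In the *star* $W^{\rm star}$, node 1 follows node 2 and all other nodes follow node 1. Put $\bar y=y(W^{\rm star})$ and $\bar z=f(\bar y)$. On the simplex $\mathcal P=\{w\in\mathbb R_+^N:\mathbf 1^\top w=c\}$, define
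$$
\phi_i(w)=\sum_j w_j\,(D_{ij}-\lambda\bar z_j)+\beta\|w\|^2,\qquad w^i=\arg\min_{w\in\mathcal P}\phi_i(w).
$$
Each $w^i$ is found by one projection onto $\mathcal P$. Let $\underline\ell_1=-\lambda\bar y_1$, and let $\underline\ell_i=\phi_i(w^i)-\lambda b_i$ for $i\ge2$.

**Proposition 1.** *Under H1, $y(W)\le\bar y$ for every $W\in\mathcal S$, and $\ell^\star\ge\underline\ell:=\sum_i\underline\ell_i$.*

The bound lets each node choose its row as if all nodes played their largest possible actions. To make this nearly true, we select a few nodes that can serve everyone and give them their rows in the star.

> **Hub procedure.** Let $q=\lceil\theta/\varepsilon\rceil$.
>
> 1. For each $i\in V$, compute $w^i$ and its barycenter $m_i=c^{-1}\sum_jw^i_jp_j$.
> 2. While an unassigned node remains, choose one as a *leader* $r$. Form the cluster $C_r$ from all unassigned $i$ with $\langle p_i-p_r,\,m_i-m_r\rangle\le4(\varepsilon+\tau^2)R^2$.
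> 3. For each leader $r$, let $H_r$ consist of $q$ indices $j$ with the smallest values of $g^r_j=|C_r|^{-1}\sum_{i\in C_r}D_{ij}-\lambda\bar z_j$. Obtain $\tilde w^r$ from $w^r$ by removing its mass outside $H_r$ and spreading that mass evenly over $H_r$.
> 4. Let $H=\{1,2\}\cup\bigcup_rH_r$. For $i\in H$, take row $i$ of $W^0$ from the star and set $y_i^0=\bar y_i$. For $i\in C_r\setminus H$, take $\tilde w^r$ as row $i$ and set $y_i^0=b_i+\langle\tilde w^r,\bar z\rangle$.

**Proposition 2.** *Under H1, the output satisfies $W^0\in\mathcal S$, $y^0=y(W^0)$, $|H|\le4N\varepsilon$ and*
$$
\ell(W^0)-\underline\ell\le\mathcal E .
$$

The key point is that a hub costs at most $\Lambda$ more than its share of the lower bound, however large $\lambda$ is. A packing argument then limits the number of hubs.

Given $\bar y$, the procedure takes $\mathcal O(N^2(M+\log N))$ operations. For comparison, [1] counts $\mathcal O(N^3)$ for one TTGD iteration. Finding $\bar y$ amounts to solving the scalar contraction $t=b_1+cf(b_2+cf(t))$. We treat this as exact, and account for errors at the end of Appendix C.

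### B. A Global Guarantee for TTGD

**Theorem 1.** *Assume H1 and put $A=\lambda N^2Y(1-c+Y)/(1-c)^3$. Run (1) from the output of the Hub procedure, with*
$$
0<\alpha\le1,\qquad 0<\gamma\le\Big(2\beta+\frac{5A}{\alpha(1-c)}\Big)^{-1}.
$$
*Then, for every $K\ge0$,*
$$
\ell(W^K)-\ell^\star+\frac\gamma4\sum_{k=0}^{K-1}\|G(W^k)\|_F^2\ \le\ \mathcal E.\tag{3}
$$
*In particular, $\min_{1\le k\le K}\|G(W^k)\|_F^2\le4\mathcal E/(\gamma K)$ for $K\ge1$. With $(d,\tau)=(M,0)$, every iterate satisfies*
$$
\ell(W^K)-\ell^\star\le
\begin{cases}
13\,\Lambda\,N^{(M+2)/(M+4)}&\text{for every instance},\\[2pt]
13\,\Lambda\,N^{M/(M+2)}&\text{if }\theta\le N^{-2/(M+2)}.
\end{cases}\tag{4}
$$
*If $f$ extends analytically to a neighborhood of $[0,Y]$, then $W^k$ converges to a stationary point whose gap is at most $\mathcal E$, and $\min_{1\le k\le K}\|G(W^k)\|_F^2=o(K^{-2})$.*

The gap bound does not depend on $\lambda$, $b$ or $f$, and stays bounded as $c\to1$. The value $\alpha=(1-c)/(1+c)^2$ of [1] is allowed. The last assertion covers both interaction functions tested there, $f(x)=x$ and $f(x)=\log(1+x)$.

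We do not use the convergence proof of [1]. It relies on $\|Wv\|_2\le c\|v\|_2$, which holds for symmetric $W\in\mathcal S$ but fails for directed hub graphs. Indeed, $\|W^{\rm star}\|_2=c\sqrt{N-1}$. Appendix C instead tracks the equilibrium in $\|\cdot\|_\infty$, and so also proves the stationarity rate of [1] with a corrected step size.

### C. Limits of Efficient Algorithms

The next result applies to all deterministic algorithms that take rational data and return a rational $W\in\mathcal S$.

**Theorem 2.** *Suppose that P ≠ NP. The following hold even for $f(x)=x$ and $c=1/2$.*

*(a) Fix $M\ge2$ and $\eta>0$. No polynomial-time algorithm guarantees*
$$
\ell(W)-\ell^\star\le\Lambda N^{M/(M+2)-\eta}
$$
*on all instances with $\theta\le N^{-2/(M+2)}$.*

*(b) There are constants $C_0,\eta_0>0$ such that no polynomial-time algorithm guarantees $\ell(W)-\ell^\star\le\eta_0\Lambda N$ on all instances with $M\le C_0\log N$.*

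The proof makes the choice of hubs encode a dominating set. Part (a) matches the second line of (4). Part (b) complements the first line, which gives a gap of $o(\Lambda N)$ whenever $M=o(\log N)$.

## IV. A Worked Example

The following exact calculation justifies Table I. It shows that (4) fails for general starting points.

**Example 1.** Take $N\ge4$, $M=1$, $f(x)=x$ and $(c,\lambda,\beta)=(\frac12,\frac14,\frac18)$. Let $(p_i,b_i)=(1,\frac12)$ for $i\le2$, and $(p_i,b_i)=(0,0)$ for $i\ge3$. In $W^\circ$, nodes 1 and 2 follow each other, and each $i\ge3$ spreads its weight evenly over $\{3,\dots,N\}\setminus\{i\}$.

Here $y(W^\circ)=(1,1,0,\dots,0)$ and $u=2\cdot\mathbf 1$, so the gradient has entries $D_{ij}+W^\circ_{ij}/4-y_j/2$. Its off-diagonal values are as follows.

| Row | On the support of $W^\circ$ | Off the support |
|---|---|---|
| $i\le2$ | $-3/8$ | $1$ |
| $i\ge3$ | $1/(8(N-3))$ | $1/2$ |

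Hence $W^\circ$ is stationary, and $(W^\circ,y(W^\circ))$ is a fixed point of (1). The same check with $y_j/2$ replaced by $0$ or by $b_j/4$ shows that $W^\circ$ minimizes both $J$ and the surrogate $J(W)-\lambda\mathbf 1^\top Wb$ of [1].

Moreover, $W^\circ$ is a strict local minimizer of $\ell$. Near it, moving weight back onto the support within a row strictly lowers $\ell$, by the table and continuity of the gradient. On feasible matrices with no weight off that support, $\ell=\beta\|W\|_F^2-\frac12$, which is uniquely minimized at $W^\circ$.

In particular, $\ell(W^\circ)\ge-\frac12$. Now keep rows 1 and 2, let node 3 follow node 1, and let all later nodes follow node 3. The equilibrium becomes $(1,1,\frac12,\frac14,\dots,\frac14)$ and the objective becomes $\frac1{16}-\frac N{32}$. Therefore $\ell(W^\circ)-\ell^\star\ge(N-18)/32$. Since $\Lambda=17/32$, Theorem 1 gives a gap of at most $7N^{3/5}$.

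## V. Conclusions

A suitable initialization turns the stationarity guarantee of TTGD into a global one, with an exponent that is optimal for small Frobenius penalties unless P = NP. The worst-case bound is informative only when $N$ is exponentially large in the effective dimension $d$, as Theorem 2(b) leads one to expect. At any size, $\ell(W)-\underline\ell$ is a computable upper bound on the gap. For constant $\theta$, we have not determined the best exponent. Our hardness result also leaves out $M=1$.

## Appendix A: Proof of Proposition 1

The star satisfies $\bar y_1=b_1+cf(\bar y_2)$ and $\bar y_i=b_i+cf(\bar y_1)$ for $i\ge2$. Hence $\bar y_2\ge\dots\ge\bar y_N$. If $\bar y_1<\bar y_2$, then
$$
\bar y_1-\bar y_2=b_1-b_2+c\big(f(\bar y_2)-f(\bar y_1)\big)\ge0,
$$
a contradiction. It follows that $\bar y_i=b_i+c\max_{j\ne i}\bar z_j$ for all $i$. Thus $\mathsf T(\bar y;W)\le\bar y$ for every $W\in\mathcal S$. Iterating the order-preserving contraction $\mathsf T(\cdot;W)$ from $\bar y$ gives $y(W)\le\bar y$.

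Let $W_i$ denote row $i$, and split $\ell=\sum_i\ell_i$ with
$$
\ell_i(W)=\sum_jW_{ij}D_{ij}+\beta\|W_i\|^2-\lambda y_i(W).
$$
Then $\ell_1(W)\ge-\lambda\bar y_1$. For $i\ge2$, we have $y_i(W)\le b_i+\langle W_i,\bar z\rangle$, so $\ell_i(W)\ge\phi_i(W_i)-\lambda b_i\ge\underline\ell_i$. Summing proves the claim. ∎

## Appendix B: Proof of Proposition 2

The only properties of $\varepsilon$ that we use are the following consequences of (2):
$$
\varepsilon\le1,\qquad 1\le\varepsilon^{-d/2}\le N\varepsilon,\qquad \theta\varepsilon^{-1-d/2}\le N\varepsilon.\tag{5}
$$
They imply $\theta/\varepsilon\le N$, so $q\le N$ and the procedure is well defined.

**Feasibility.** A node outside $H$ puts weight only on $H$, so its diagonal entry is zero. Thus $W^0\in\mathcal S$. Every row of $W^0$ is supported in $H$, where $y^0$ agrees with $\bar y$. Therefore $\mathsf T(y^0;W^0)=b+W^0\bar z=y^0$.

**Number of hubs.** Let $\Pi$ be the orthogonal projection onto the affine subspace that defines $(d,\tau)$, and put $s_i=(\Pi p_i+\Pi m_i)/2$. Each $m_i$ lies in the convex hull of the data. Hence $m_i$ is within $\tau R$ of the subspace, and the points $s_i$ have diameter at most $R$.

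For distinct leaders $r,r'$, Step 2 and the inequality $\langle v,v'\rangle\le\|(v+v')/2\|^2$ give
$$
\begin{aligned}
4(\varepsilon+\tau^2)R^2&<\langle p_r-p_{r'},m_r-m_{r'}\rangle\\
&\le\langle\Pi p_r-\Pi p_{r'},\Pi m_r-\Pi m_{r'}\rangle+4\tau^2R^2\\
&\le\|s_r-s_{r'}\|^2+4\tau^2R^2 .
\end{aligned}
$$
Thus $\|s_r-s_{r'}\|>hR$ with $h=2\sqrt\varepsilon$.

If there are at least two leaders, then $R>0$ and $h<1$. The $d$-dimensional balls of diameter $hR$ around their points $s_r$ are disjoint, and their union has diameter at most $2R$. By the isodiametric inequality, this union has no more volume than a ball of diameter $2R$. So there are at most $(2/h)^d=\varepsilon^{-d/2}$ leaders. This bound also holds if there is only one. By (5),
$$
|H|\le2+(1+\theta/\varepsilon)\,\varepsilon^{-d/2}\le4N\varepsilon .
$$

**Cost of the hubs.** For $i\ge2$, we have $\phi_i\ge-\lambda c\bar z_1$ on $\mathcal P$. Hence $\underline\ell_i\ge-\lambda\bar y_i$ for all $i$. A hub has fitting cost at most $\Lambda$ and action $\bar y_i$, so
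$$
\ell_i(W^0)-\underline\ell_i\le\Lambda\qquad(i\in H).\tag{6}
$$

**Cost of the other nodes.** For $w\in\mathcal P$,
$$
\phi_i(w)-\phi_r(w)=c\big(\|p_i\|^2-\|p_r\|^2\big)-2\Big\langle p_i-p_r,\sum_jw_jp_j\Big\rangle .
$$
Evaluating at $w^r$ and $w^i$ and subtracting yields
$$
\big[\phi_i(w^r)-\phi_i(w^i)\big]+\big[\phi_r(w^i)-\phi_r(w^r)\big]=2c\,\langle p_i-p_r,m_i-m_r\rangle .
$$
Both brackets are nonnegative. Therefore
$$
\phi_i(w^r)-\phi_i(w^i)\le8\Lambda(\varepsilon+\tau^2)\qquad(i\in C_r).\tag{7}
$$

The average of $\phi_i(w)$ over $i\in C_r$ equals $\langle g^r,w\rangle+\beta\|w\|^2$. Step 3 does not increase the linear term, because it moves mass to the smallest entries of $g^r$. If $t$ is the mass moved, then
$$
\|\tilde w^r\|^2\le\|w^r\|^2+\frac{2(c-t)t+t^2}{q}\le\|w^r\|^2+\frac{c^2}q .
$$
Since $\beta c^2/q\le\Lambda\varepsilon$, combining this with (7) gives
$$
\sum_{i\in C_r}\big[\phi_i(\tilde w^r)-\phi_i(w^i)\big]\le|C_r|\,\Lambda(9\varepsilon+8\tau^2).\tag{8}
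$$
Every summand is nonnegative, so we may drop those with $i\in H$. For $i\notin H$, the summand equals $\ell_i(W^0)-\underline\ell_i$. Adding (6) and (8) gives
$$
\ell(W^0)-\underline\ell\le4\Lambda N\varepsilon+\Lambda N(9\varepsilon+8\tau^2)=\mathcal E.\qquad∎
$$

For $f(x)=x$, rational data and $(d,\tau)=(M,0)$, one may replace $\varepsilon$ by a rational number in $[\varepsilon,\min\{1,2\varepsilon\}]$. This preserves (5) and at most doubles the bound. The procedure then runs in polynomial time in the model of Theorem 2.

## Appendix C: Proof of Theorem 1

Put $\kappa=1/(1-c)$, $L_y=\kappa Y\sqrt N$ and $L_g=\lambda\kappa N^{3/2}(1+\kappa Y)$. Note that $A=L_yL_g$.

**Lemma 1.** *For $W,W'\in\mathcal S$ and $y,y'\in[0,Y]^N$,*
$$
\|y(W)-y(W')\|_\infty\le L_y\|W-W'\|_F,
$$
$$
\|\widehat\nabla(W,y)-\widehat\nabla(W',y')\|_F\le(2\beta+A)\|W-W'\|_F+L_g\|y-y'\|_\infty .
$$
*Consequently, $\nabla\ell$ is $(2\beta+2A)$-Lipschitz on $\mathcal S$.*

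*Proof.* Subtracting the fixed point equations gives
$$
\|y(W)-y(W')\|_\infty\le c\|y(W)-y(W')\|_\infty+\sqrt N\,Y\|W-W'\|_F,
$$
which proves the first bound.

Let $P=\operatorname{Diag}(f'(y))W^\top$ and $u=(I-P)^{-1}\mathbf 1$. Define $P',u'$ likewise from $(W',y')$. In the operator norm induced by $\|\cdot\|_1$, both $P$ and $P'$ have norm at most $c$, and
$$
\|P-P'\|\le\sqrt N\|W-W'\|_F+\|y-y'\|_\infty .
$$
Thus $\|u'\|_1\le\kappa N$. The identity $u-u'=(I-P)^{-1}(P-P')u'$ gives $\|u-u'\|_1\le\kappa^2N\|P-P'\|$. Hence
$$
\begin{aligned}
\|uf(y)^\top-u'f(y')^\top\|_F&\le\sqrt N\,Y\|u-u'\|_1+\kappa N^{3/2}\|y-y'\|_\infty\\
&\le\kappa^2N^2Y\|W-W'\|_F+(L_g/\lambda)\|y-y'\|_\infty .
\end{aligned}
$$
The second bound follows because $\lambda\kappa^2N^2Y\le A$. Combining the two bounds gives the last claim. ∎

Set $\mu=\alpha(1-c)$ and $\omega=L_g/L_y$, and define
$$
\Delta_k=\|W^{k+1}-W^k\|_F,\qquad e_k=\|y^{k+1}-y(W^k)\|_\infty,
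$$
$$
\rho_k=\Delta_k/\gamma+L_ge_k,\qquad \Psi_k=\ell(W^k)+\omega e_k^2 .
$$

**Lemma 2.** *With the step sizes of Theorem 1 and any start in $\mathcal S\times[0,Y]^N$,*
$$
\|G(W^k)\|_F\le\rho_k,\qquad \Psi_{k+1}\le\Psi_k-\frac\gamma4\rho_k^2 .
$$

*Proof.* Since $\alpha\le1$, all $y^k$ stay in $[0,Y]^N$. The first inequality follows from Lemma 1 and nonexpansiveness of the projection.

The $y$-update contracts toward the current equilibrium by the factor $1-\mu$. Hence $e_{k+1}\le(1-\mu)e_k+L_y\Delta_k$, and convexity of the square gives
$$
\omega e_{k+1}^2\le(1-\mu)\,\omega e_k^2+\frac A\mu\Delta_k^2 .\tag{9}
$$
The projection step satisfies $\langle\widehat\nabla(W^k,y^{k+1}),W^{k+1}-W^k\rangle\le-\Delta_k^2/\gamma$. By Lemma 1 and Young's inequality,
$$
\begin{aligned}
\ell(W^{k+1})-\ell(W^k)&\le-\Big(\frac1\gamma-\beta-A\Big)\Delta_k^2+L_ge_k\Delta_k\\
&\le-\Big(\frac1\gamma-\beta-A-\frac A{2\mu}\Big)\Delta_k^2+\frac{\mu\omega}2e_k^2 .
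\end{aligned}
$$
Add (9) and use $\beta+5A/(2\mu)\le1/(2\gamma)$. This gives
$$
\Psi_k-\Psi_{k+1}\ge\frac{\Delta_k^2}{2\gamma}+\frac{\mu\omega}2e_k^2\ge\frac\gamma2\Big(\frac{\Delta_k^2}{\gamma^2}+L_g^2e_k^2\Big)\ge\frac\gamma4\rho_k^2,
$$
where the middle step uses $\gamma A\le\mu$. ∎

**The global bound.** The Hub procedure has $y^0=y(W^0)$, so $e_0=0$. Propositions 1 and 2 give $\Psi_0=\ell(W^0)\le\ell^\star+\mathcal E$. Summing Lemma 2 and using $\ell(W^K)\le\Psi_K$ proves (3). The residual bound follows from (3) at $K+1$, and (4) follows from (2).

**The analytic case.** By Lemma 2, $\Psi_k$ decreases to a limit $\ell_\infty$ and $\rho_k\to0$. Hence $e_k\to0$ and $\ell(W^k)\to\ell_\infty$.

We use [13, Thm. 3.1]. If $F$ is subanalytic and continuous on its closed domain, then near each critical point $x_0$ there are $C>0$ and $\nu\in[0,1)$ with
$$
|F(x)-F(x_0)|^\nu\le C\operatorname{dist}(0,\partial F(x)).
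$$
Such a bound is immediate near a noncritical point.

By the analytic implicit function theorem, this result applies to $F$ equal to $\ell$ on $\mathcal S$ and to $+\infty$ elsewhere. Here $\partial F=\nabla\ell+\mathcal N_{\mathcal S}$, where $\mathcal N_{\mathcal S}$ is the normal cone. The iterates approach the compact set $\{W\in\mathcal S:\ell(W)=\ell_\infty\}$. A finite cover of this set gives common constants $C$ and $\nu\in[\frac12,1)$ that are valid at $W^k$ for all large $k$.

The optimality condition of the projection and Lemma 1 give
$$
\operatorname{dist}(0,\partial F(W^{k+1}))\le(2\beta+2A)\Delta_k+\rho_k\le2\rho_k .
$$
Also $e_{k+1}=\mathcal O(\rho_k)$. Writing $\psi_k=\Psi_k-\ell_\infty$, we obtain, for some $C_1$ and all large $k$,
$$
\psi_{k+1}^\nu\le|\ell(W^{k+1})-\ell_\infty|^\nu+(\omega e_{k+1}^2)^\nu\le C_1\rho_k .
$$
If some $\psi_k$ vanishes, then $\rho_j=0$ for all $j\ge k$. Otherwise, concavity of $t^{1-\nu}$ and Lemma 2 give, for some $C_2>0$ and all large $k$,
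$$
\psi_k^{1-\nu}-\psi_{k+1}^{1-\nu}\ge(1-\nu)\frac{\psi_k-\psi_{k+1}}{\psi_k^\nu}\ge C_2\frac{\rho_k^2}{\rho_{k-1}}\ge C_2(2\rho_k-\rho_{k-1}).
$$
Summing shows that $\sum_k\rho_k<\infty$ in either case. Thus $W^k$ converges, and by continuity its limit is stationary with gap at most $\mathcal E$. Finally,
$$
\frac K2\min_{1\le k\le K}\|G(W^k)\|_F\le\sum_{k>K/2}\rho_k\longrightarrow0.\qquad∎
$$

*Inexact initialization.* An entrywise error of $\xi$ in $\bar z$ changes each $\phi_i$ by at most $\lambda c\xi$, and so adds at most $2\lambda cN\xi$ to $\mathcal E$. An inexact $y^0\in[0,Y]^N$ adds at most $\omega\|y^0-y(W^0)\|_\infty^2$.

## Appendix D: Proof of Theorem 2

Write $\operatorname{dom}(\Gamma)$ for the size of a smallest dominating set of a graph $\Gamma$. We use three published results.

- **(F1)** Finding a smallest dominating set is NP-hard for finite induced subgraphs of the lattice $\mathbb Z^2$, given by their coordinates [18].
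- **(F2)** Unless P = NP, there is $\eta_1>0$ such that no polynomial-time algorithm finds a dominating set of size at most $(1+\eta_1)\operatorname{dom}(\Gamma)$ in every cubic graph [19].
- **(F3)** For fixed $\delta>0$, any $n$ rational points can be mapped in deterministic polynomial time to dimension $\mathcal O(\log n)$, with each squared distance multiplied by a factor in $[1,1+\delta]$ [20]. Starting with a smaller distortion and rounding makes the image rational.

We describe instances through rational points $p_i$. To obtain rational input, use these points as the rows of $X$ and divide $\beta$ and $\lambda$ by $2M$. This divides both $\ell$ and $\Lambda$ by $2M$ and leaves $\theta$ unchanged.

**The construction.** Let $0<\delta\le1/10$ be rational, and let $B\ge1/\delta$ be a multiple of 4. Let $\Gamma$ have $n$ vertices, represented by points $a_v\in\mathbb Q^M$ with $\|a_v\|\le\delta B$. Suppose that, for $v\neq v'$,
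$$
\|a_v-a_{v'}\|^2\in[1,1+\delta]\ \text{ if $v,v'$ are adjacent},\qquad \|a_v-a_{v'}\|^2\ge\tfrac43\ \text{ otherwise}.\tag{10}
$$
Take $f(x)=x$, $c=\frac12$, $\lambda=1$ and any $0<\beta\le\delta/B^2$. There are two kinds of nodes.

- Nodes 1 and 2 are *roots*. They are placed at $(1+\delta,0,\dots,0)$ and have $b_i=\frac12$.
- Each vertex $v$ has $3B^2/8$ *ordinary* nodes. They are placed at $a_v/B$ and have $b_i=0$.

Then $N=2+3B^2n/8\le B^2n$. The squared distance from a root to an ordinary node lies in $[1,1+5\delta]$. In particular, $\frac12\le\Lambda\le1$.

**Lemma 3.** *From any rational $W\in\mathcal S$, one can compute in polynomial time a dominating set of $\Gamma$ of size at most*
$$
\operatorname{dom}(\Gamma)+16\big(\ell(W)-\ell^\star\big)+64\delta n .
$$

*Proof.* Write $y=y(W)$ and $\ell_0=-2-(N-2)/4$. For an ordinary node $i$, put
$$
\sigma_i=\tfrac14+\sum_jW_{ij}(D_{ij}-y_j).
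$$
Such a node has $y_i=\sum_jW_{ij}y_j$, and all actions are at most $Y=1$. Therefore
$$
\ell(W)\ge\ell_0+\sum_{i\ge3}\sigma_i+\beta\|W\|_F^2,\tag{11}
$$
with equality when the roots follow each other.

*Upper bound on $\ell^\star$.* Take a smallest dominating set, and select one ordinary node at each of its vertices as a hub. The roots follow each other and the hubs follow root 1. Every other node follows the hub at its own vertex if there is one, and a hub at an adjacent vertex otherwise. Roots then have action 1 and hubs have action $\frac12$.

A hub has $\sigma_i\le\frac14+\frac52\delta$, and the other nodes at its vertex have $\sigma_i=0$. At any other vertex, the $\sigma_i$ sum to at most
$$
\frac{3B^2}8\cdot\frac{1+\delta}{2B^2}=\frac3{16}(1+\delta).
$$
Also $\beta\|W\|_F^2=\beta N/4\le\delta n/4$. Hence
$$
\ell^\star\le\ell_0+\frac{3n+\operatorname{dom}(\Gamma)}{16}+3\delta n.\tag{12}
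$$

*Decoding an arbitrary $W$.* For an ordinary node $j$, let $t_j=2(W_{j1}+W_{j2})\in[0,1]$. Since $y\le\mathbf 1$, every ordinary action is at most $\frac12$. Substituting this into the equilibrium equation gives
$$
y_j\le\frac{t_j}2+\frac{1-t_j}4=\frac12-\frac{1-t_j}4.\tag{13}
$$
Put $\zeta=4/(3B^2)\le\delta$, and call $j$ *open* if $1-t_j\le4\zeta$. Partition the vertices as follows.

- $Z_0$ consists of the vertices with an open node. Set $h_v=0$ on $Z_0$.
- $Z_1$ consists of the other vertices adjacent to $Z_0$. Set $h_v=1/B^2$ on $Z_1$.
- $Z_2$ consists of the remaining vertices. Set $h_v=\zeta$ on $Z_2$.

We output $Z_0\cup Z_2$, which is a dominating set.

Fix an ordinary node $i$ at vertex $v$. For a root $j$, we have $D_{ij}-y_j\ge0$. For an ordinary node $j$, we have $D_{ij}-y_j\ge h_v-\frac12$. Indeed, if $j$ is open, then $D_{ij}\ge h_v$ by (10). If it is not, then $y_j\le\frac12-\zeta$ by (13). It follows that
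$$
\sigma_i\ge\frac14+\frac{1-t_i}2\Big(h_v-\frac12\Big)=\frac{t_i}4+(1-t_i)\frac{h_v}2\ge\frac{h_v}2 .
$$
For an open node, this also gives $\sigma_i\ge t_i/4\ge\frac14-\zeta$.

Thus the $\sigma_i$ at a vertex sum to at least $\frac14-\zeta$ on $Z_0$, at least $\frac3{16}$ on $Z_1$, and at least $\frac14$ on $Z_2$. By (11),
$$
\ell(W)\ge\ell_0+\frac{3n+|Z_0\cup Z_2|}{16}-\delta n .
$$
Subtracting (12) proves the lemma. ∎

**Proof of part (a).** We may assume $\eta\le\frac12$. Let $\Gamma_0$ be an instance of (F1) with $n_0$ vertices. Components can be treated separately, and bounded ones by enumeration. So assume that $\Gamma_0$ is connected and $n_0$ is large. After a translation, its vertices lie in $\{0,\dots,n_0-1\}^2\times\{0\}^{M-2}$.

Put $Q=n_0^{\lceil2/\eta\rceil}$. Let $\Gamma$ consist of the $Q^M$ translates of $\Gamma_0$ by the vectors in $(n_0+1)\{0,\dots,Q-1\}^M$. Different copies are at distance at least 2. Hence (10) holds, $n=n_0Q^M$, and $\operatorname{dom}(\Gamma)=Q^M\operatorname{dom}(\Gamma_0)$.

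Choose
$$
\delta=\frac1{128n_0},\qquad B=256Mn_0^2Q,\qquad \beta=\frac1N .
$$
Then $\|a_v\|\le2Mn_0Q=\delta B$. Also $\beta\le\delta/B^2$ once $3Q^M/8\ge128$, and $\theta\le1/N\le N^{-2/(M+2)}$. The instance has polynomial size, since
$$
Q^{M+2}\le N\le2^{16}M^2n_0^5\,Q^{M+2}.
$$
These bounds give $N^{-\eta}\le n_0^{-8}$, and hence, for large $n_0$,
$$
16\Lambda N^{M/(M+2)-\eta}\le2^{20}M^2n_0^{-3}Q^M<\tfrac12Q^M .
$$
Moreover, $64\delta n=\frac12Q^M$. By Lemma 3, an algorithm as in (a) yields a dominating set of size less than $Q^M(\operatorname{dom}(\Gamma_0)+1)$. Its restriction to some copy is a smallest dominating set of $\Gamma_0$. By (F1), this implies P = NP.

**Proof of part (b).** Fix a rational $0<\delta\le\min\{1/10,\eta_1/320\}$ and a multiple $B$ of 4 with $B\ge2/\delta$. Put $\beta=\eta_0=\delta/B^2$.

Given a cubic graph $\Gamma$ on $n$ vertices, represent each vertex by one half of the indicator vector of its incident edges. Squared distances are then 1 for adjacent vertices and $\frac32$ otherwise. Apply (F3) and translate one point to the origin. The resulting points satisfy (10) and have norm at most $2\le\delta B$. They lie in dimension $M\le C_0\log N$ for a constant $C_0$.

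An algorithm as in (b) has gap at most $\eta_0\Lambda N\le\delta n$. A cubic graph has $\operatorname{dom}(\Gamma)\ge n/4$, so Lemma 3 yields a dominating set of size at most
$$
\operatorname{dom}(\Gamma)+80\delta n\le(1+\eta_1)\operatorname{dom}(\Gamma).
$$
This contradicts (F2). ∎
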